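# The Limits of Incremental Learning: Deciding Recovery in Matrix Sensing Is PSPACE-Hard under RIP

Claude

*Autonomous unpublished manuscript*

## Abstract

With small initialization, Gradient Descent (GD) on over-parameterized matrix sensing learns the components of a low-rank matrix one after another and ends at the ground truth, provided that the restricted isometry (RIP) constant is small relative to the condition number. A central goal has been to describe this implicit bias without that restriction. This paper shows that the goal meets a computational barrier. For every $\delta>0$ we fix one matrix of rank $O(\delta^{-2})$ and prove that it is PSPACE-hard to decide whether gradient flow with vanishing initialization recovers it from given measurements with RIP constant $\delta$. The result holds for every full-rank initialization, and for GD with small enough steps. On the hard instances, nuclear norm minimization, rank minimization and greedy low-rank learning all return the ground truth. GD learns every component but the last in the usual order and then evaluates a quantified Boolean formula. Depending on the answer, it ends at the ground truth or at a zero-loss solution whose error exceeds that of the zero matrix. Hence, unless P = PSPACE, no efficiently computable regularizer singles out the solution found by GD, even if the regularizer may depend on the data.

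## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. The theory of *implicit bias* tries to predict this decision without running the optimizer. It usually does so by exhibiting a regularizer that the returned solution minimizes, or a simple procedure that training imitates. One such procedure is *incremental learning*, in which the model grows in complexity until it fits the data (Gissin et al., 2020).

The standard test case is *matrix sensing*. An unknown matrix $Z^*\succeq0$ of size $d\times d$ and rank $r$ is observed through linear measurements $y=\mathcal A(Z^*)$, and one runs GD on

$$
f(U)=\tfrac14\|\mathcal A(UU^\top)-y\|^2,\qquad U\in\mathbb R^{d\times\hat r},\tag{1}
$$

from $U_0=\alpha\bar U$ with $\alpha$ small. When $\hat r\ge d$, the parameterization excludes no positive semi-definite (PSD) matrix, so any preference for $Z^*$ comes from the algorithm.

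Three descriptions of this preference have been proposed: minimum nuclear norm (Gunasekar et al., 2017), minimum rank (Razin & Cohen, 2020), and Greedy Low-Rank Learning, or GLRL (Li et al., 2021). The first fails in general (Li et al., 2021), and the survey of Vardi (2022) records that no explicit regularizer is known.

The picture is much better under the Restricted Isometry Property (RIP). Li et al. (2018) and Stöger & Soltanolkotabi (2021) proved that GD finds $Z^*$. Jin et al. (2023) described the whole trajectory, which visits the best solutions of ranks $1,2,\dots,r$ in turn. Their theorem assumes an RIP constant $\delta\le10^{-12}\kappa^{-4.5}r^{-1}$, where $\kappa$ is the ratio of the top eigenvalue of $Z^*$ to its smallest eigengap. Convex programming needs only a small absolute constant.

It is natural to expect that a general theory of the implicit bias exists, and that it can be found at least when $\delta$ is a small constant. Whatever its form, such a theory should tell us for which measurements GD recovers $Z^*$.

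### 1.1 Our Contributions

We prove that this last question is as hard as any problem solvable in polynomial space.

**Definition 1.1 (Recovery).** Let $U_\alpha(t)$ be the gradient flow of (1) from $\alpha\bar U$. Its *selected solution* is $\lim_{\alpha\to0}\lim_{t\to\infty}U_\alpha(t)U_\alpha(t)^\top$, when these limits exist. The flow *recovers* $Z^*$ if its selected solution is $Z^*$.

**Theorem 1.1 (Informal version of Theorem 4.1).** *For every $\delta\in(0,1)$ there is a ground truth of rank $r=O(\delta^{-2})$, fixed up to padding with zeros, with the following property. Given measurements satisfying RIP of order $2r+1$ with constant $\delta$, it is PSPACE-hard to decide whether gradient flow recovers $Z^*$ or selects a solution with error larger than $\|Z^*\|_F$. The outcome is the same for every $\bar U$ of rank $d$, and for GD with small enough steps.*

The hard instances meet every hypothesis of Jin et al. (2023) except the bound that ties $\delta$ to $\kappa$ and $r$. The difficulty does not come from the recovery problem, which a semidefinite program solves. Nor does it come from a failure to optimize, since the training loss always tends to zero. It lies entirely in the choice among zero-loss solutions.

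A counterexample refutes one description of the implicit bias and leaves room for a repaired one. Theorem 1.1 excludes all efficiently computable descriptions at once, unless P = PSPACE. For each of the three proposals above, it is even PSPACE-hard to recognize the instances on which the proposal is right (Corollary 4.1).

The main obstacle is that RIP makes the loss almost isotropic on low-rank matrices, and small initialization keeps GD near such matrices. The computation must therefore take place in a high-rank block that starts at scale $\alpha$ and is only weakly coupled to the data. We use incremental learning itself to wake this block up. Each of the first $r-1$ learning stages amplifies it slightly, and non-commuting couplings make the gains multiply. The block then competes with the last component of $Z^*$, and the result of the computation decides which of the two survives.

**Organization.** Section 2 discusses related work and Section 3 fixes the setting. Section 4 states the main results and derives them from three lemmas. Section 5 contains the trajectory analysis, and Section 6 concludes. The other two lemmas are proved in the Appendix.

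## 2 Related work

**Incremental learning of GD.** Soltanolkotabi et al. (2023) extend the RIP guarantees above to asymmetric factorizations, again with $\delta$ decreasing in the condition number. Commuting measurements lead to a mirror flow, whose limit solves a convex program (Gunasekar et al., 2017; Li et al., 2022). Incremental learning in diagonal networks and mirror flows is studied by Pesme & Flammarion (2023) and Berthier & Pillaud-Vivien (2026). Under full observation the flow is a Riccati equation with a closed-form solution (Yan et al., 1994; Min & Vidal, 2025). Lemma 5.1 uses this formula with a time-dependent coefficient.

**Limits of implicit regularization.** Arora et al. (2019) and Razin & Cohen (2020) argue that norms do not capture the bias of matrix factorization. Dauber et al. (2020) rule out regularizers for certain stochastic convex problems. Vardi & Shamir (2021) rule out data-independent regularizers for a ReLU neuron. They note that an unrestricted data-dependent regularizer always exists, and suggest looking for simple ones. For matrix sensing, Corollary 4.1 closes this route if simple means efficiently computable.

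**Complexity of optimization dynamics.** Polynomial-space computations can be simulated by continuous Hopfield networks (Šíma & Orponen, 2003), by online gradient descent on a designed sequence of examples (Chatziafratis et al., 2019), and by polynomial vector fields (Bournez, 2026). Fearnley et al. (2023) determine the complexity of finding some stationary point. Wind et al. (2023) relate the bias of diagonal networks to barriers for approximating the convex program it solves. None of these works concerns low-rank recovery under RIP.

Appendix A borrows two known devices. Rapidly decreasing weights make a symmetric coupling act in one direction, as in Šíma & Orponen (2003). Iterating a quadratic map produces exponentially many oscillations, as in Nesterov's Chebyshev–Rosenbrock function (see Gürbüzbalaban & Overton, 2012).

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Block-diagonal sums are written with $\oplus$, and $X^{\oplus N}$ consists of $N$ copies of $X$. The operator $\mathcal A(Z)=(\langle A_i,Z\rangle)_i$ is given by symmetric matrices $A_i$, which absorb any normalizing factor. A *solution* is a matrix $Z\succeq0$ with $\mathcal A(Z)=y$.

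Let $M(Z)=\mathcal A^*\mathcal A(Z^*-Z)$. Gradient flow and GD with step size $\mu$ are

$$
\dot U=M(UU^\top)U,\qquad U_{k+1}=U_k+\mu M(U_kU_k^\top)U_k .
$$

We put $Z_\alpha(t)=U_\alpha(t)U_\alpha(t)^\top$. GLRL starts at $Z=0$. While $M(Z)$ has a positive eigenvalue, it appends to $U$ an infinitesimal column along the top eigenvector and runs gradient flow to convergence.

A *quantified Boolean formula* is an expression $\Phi=Q_1b_1\cdots Q_kb_k\,\varphi(b_1,\dots,b_k)$, where $Q_i\in\{\exists,\forall\}$ and $\varphi$ is built from NAND gates. Deciding whether $\Phi$ is true is PSPACE-complete (Stockmeyer & Meyer, 1973). Rational numbers are written in binary.

### 3.2 Assumptions

**Definition 3.1 (RIP).** The operator $\mathcal A$ is $(\delta,k)$-RIP if $\big|\|\mathcal A(Z)\|^2-\|Z\|_F^2\big|\le\delta\|Z\|_F^2$ for every symmetric $Z$ of rank at most $k$.

**Assumption 3.1.** The matrix $\bar U\in\mathbb R^{d\times\hat r}$ has rank $d$ and $\|\bar U\|=1$. We write $\chi=\|(\bar U\bar U^\top)^{-1}\|$.

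The normalization only rescales $\alpha$. The assumption covers the identity and, with probability one, Gaussian initialization with $\hat r\ge d$.

### 3.3 Stability of solutions

The following standard fact (see Absil et al., 2005) lets us stop the analysis once the trajectory is near a solution.

**Lemma 3.1.** *Let $Z^\circ$ be a solution and $\varepsilon>0$. There are $\varepsilon',\mu_0>0$ such that the following holds whenever $\|UU^\top-Z^\circ\|_F\le\varepsilon'$. Along gradient flow from $U$, or GD from $U$ with $\mu\le\mu_0$, the product converges to a solution within $\varepsilon$ of $Z^\circ$.*

*Proof.* The evolution of $UU^\top$ depends only on $UU^\top$. So we may take $U=(UU^\top)^{1/2}$, which is close to $U^\circ=(Z^\circ)^{1/2}$. The inequality of Łojasiewicz (1963) gives $c>0$ and $\theta\in(0,1)$ with $\|\nabla f\|_F\ge cf^{1-\theta}$ on a ball around $U^\circ$.

In this ball the flow satisfies $\|\dot U\|_F\le-(c\theta)^{-1}\frac{d}{dt}f^\theta$. For small $\mu$, a GD step lowers $f$ by at least $\frac\mu2\|\nabla f\|_F^2$. By concavity, its length is at most $2(c\theta)^{-1}$ times the decrease of $f^\theta$. In both cases the path has length at most $2(c\theta)^{-1}f(U)^\theta$. For small $\varepsilon'$ it stays in the ball and converges to a nearby critical point, where the inequality forces $f=0$. ∎

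## 4 Main results

Fix an integer $r>400$. Put $\sigma_j=2^{-j}$ and

$$
Z^{(j)}=\operatorname{diag}(\sigma_1,\dots,\sigma_j,0,\dots,0),\qquad Z^*=Z^{(r)}.
$$

**Theorem 4.1.** *There is a polynomial-time algorithm that maps a quantified Boolean formula $\Phi$ to a dimension $d$, a rational operator $\mathcal A$ and a rational matrix $Z^\dagger$ with the following properties.*

*(a) $\mathcal A$ is $(20/\sqrt r,\,2r+1)$-RIP. The matrix $Z^*$ is the unique solution of minimum nuclear norm, the unique solution of minimum rank, and the output of GLRL. The matrix $Z^\dagger$ is also a solution, and $\|Z^\dagger-Z^*\|_F>1>\|Z^*\|_F$.*

*(b) For every $\bar U$ satisfying Assumption 3.1 and every $1\le j<r$,*
$$
\lim_{\alpha\to0}Z_\alpha\big(\tfrac32\,2^j\log\tfrac1\alpha\big)=Z^{(j)}.
$$

*(c) For every such $\bar U$ and all small $\alpha$, the matrix $Z_\alpha(t)$ converges to a solution, and*
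$$
\lim_{\alpha\to0}\lim_{t\to\infty}Z_\alpha(t)=\begin{cases}Z^*&\text{if }\Phi\text{ is true},\\ Z^\dagger&\text{if }\Phi\text{ is false}.\end{cases}
$$

*(d) There is a constant $C=C(\mathcal A)$ such that (b) and (c) also hold for GD with any step size $0<\mu\le\alpha^C$, where time $t$ means iteration $\lfloor t/\mu\rfloor$.*

**Corollary 4.1.** *Let $\delta\in(0,1)$ and $r=\lceil400/\delta^2\rceil$. Consider instances with ground truth $Z^*$ and $(\delta,2r+1)$-RIP measurements for which the selected solution exists.*

1. *It is PSPACE-hard to decide whether the selected solution has error $0$ or error greater than $1$. It is also PSPACE-hard to decide whether it has minimum nuclear norm, whether it has minimum rank, and whether it is the output of GLRL.*
2. *Let $R(\mathcal A,y,Z)$ be any real function whose unique minimizer over the solutions is always the selected solution. Then deciding whether $R(\mathcal A,y,Z)<R(\mathcal A,y,Z')$ on rational inputs is PSPACE-hard.*

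In particular, unless NP = PSPACE, recovery by GD is not characterized by any short, efficiently checkable certificate, such as the dual certificates of convex recovery.

### 4.1 Key lemmas

The first lemma gives a hard gradient flow on a sphere, with no RIP requirement. It is proved in Appendix A. Put

$$
N=r^2,\qquad b=\sigma_r/r,\qquad c_0=b^2/(4000r).
$$

**Lemma 4.1.** *From $\Phi$ one can compute in polynomial time the following rational data: a linear map $\mathcal B$ on symmetric $(n+1)\times(n+1)$ matrices with $\|\mathcal B(X)\|\le b\|X\|_F$, a number $\eta\in(0,1]$, and a vector $w\ne0$ with $\mathcal B(ww^\top)=0$. They have the following property. Let $F(v)=\frac14\|\mathcal B(vv^\top)\|^2$, and let $u(s)$ solve*
$$
u'=-(I-uu^\top)\nabla F(u),\qquad u(0)=(1,0,\dots,0).\tag{2}
$$
*If $\Phi$ is true, then $F(u(s))\ge\eta$ for all $s\ge0$. If $\Phi$ is false, then $u(s)\to w/\|w\|$.*

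**The measurements.** Let $p=r+n$ and $d=r+Np$. We split $\mathbb R^d$ into $r$ *signal* coordinates and $N$ *hidden* copies of $\mathbb R^p$. For a $d\times d$ matrix $Z$, let $\mathcal K(Z)$ be the sum of its $N$ hidden diagonal blocks. Let $\mathcal S$ be the algebra of all matrices $\operatorname{diag}(z_1,\dots,z_r)\oplus X^{\oplus N}$. The orthogonal projection onto $\mathcal S$ is

$$
\Pi Z=\operatorname{diag}(Z_{11},\dots,Z_{rr})\oplus(\mathcal K(Z)/N)^{\oplus N}.
$$

Identify the space $\mathbb R^{n+1}$ of Lemma 4.1 with coordinates $r,\dots,p$ of $\mathbb R^p$, so that $u(0)=e_r$. Let $P$ be the projection onto these coordinates, and let $\mathcal B$ act on a $p\times p$ matrix through the corresponding block. For a parameter $\beta>0$, define the $p\times p$ matrices

$$
C_j=\beta(e_je_{j+1}^\top+e_{j+1}e_j^\top)\quad(1\le j<r),\qquad C_r=bP.
$$

The measurement operator is

$$
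\mathcal A(Z)=\Big(Z-\Pi Z,\ \ \big(Z_{jj}+\langle C_j,\mathcal K(Z)\rangle\big)_{j\le r},\ \ \mathcal B(\mathcal K(Z))\Big),\tag{3}
$$

where the first component lists all $d^2$ entries. The second candidate is

$$
Z^\dagger=\operatorname{diag}(\sigma_1,\dots,\sigma_{r-1},0)\oplus\Big(\frac{ww^\top}{r\|w\|^2}\Big)^{\oplus N}.
$$

**The choice of $\beta$.** Let $\ell_0=0$ and $\ell_j=2^j$ for $j\ge1$. Define

$$
H_j=\sum_{i=j}^r\sigma_iC_i,\qquad\Lambda_j=\lambda_{\max}(H_j),\qquad\nu=\sum_{j=1}^r(\ell_j-\ell_{j-1})\Lambda_j-1.
$$

At $\beta=0$ we have $\nu=b-1<0$. For $j<r$ we have $\Lambda_j\ge\beta\sigma_j$ and $(\ell_j-\ell_{j-1})\sigma_j\ge\frac12$, so $\nu>0.4$ at $\beta=3/r$. The function $\beta\mapsto\nu$ is Lipschitz with a constant depending only on $r$, and it can be evaluated to any precision in polynomial time. Bisection therefore finds, in polynomial time, a rational $\beta\in(0,3/r)$ with

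$$
0<\nu\le\tfrac12\,\eta\, b\,\sigma_rc_0 .\tag{4}
$$

**Lemma 4.2.** *The operator (3) and the matrix $Z^\dagger$ satisfy Theorem 4.1(a).*

**Lemma 4.3.** *Under Assumption 3.1, Theorem 4.1(b) holds. Moreover, for small $\alpha$ there is a time $T_\alpha$ with $\frac34\,2^r\le T_\alpha/\log\frac1\alpha\le2^{r+1}$ such that $\operatorname{tr}Z_\alpha\le r+3/b$ on $[0,T_\alpha]$. As $\alpha\to0$, the matrix $Z_\alpha(T_\alpha)$ tends to $Z^*$ if $\Phi$ is true and to $Z^\dagger$ if $\Phi$ is false.*

Lemma 4.2 is proved in Appendix B and Lemma 4.3 in Section 5.

### 4.2 Proof outline

The mechanism behind Lemma 4.3 is as follows. Until signal $j$ is learned, its residual makes hidden coordinates $j$ and $j+1$ grow by a small power of $1/\alpha$. Consecutive matrices $C_j$ overlap, so each stage passes its gain to the next. Condition (4) says that hidden coordinate $r$ reaches constant size just before the last signal would. The hidden block then explains the measurement $Z_{rr}+\langle C_r,\mathcal K(Z)\rangle$, and the last signal stops growing.

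Meanwhile the direction of the hidden block follows (2). If it reaches a zero of $F$, the loss vanishes and training stops at $Z^\dagger$. Otherwise the remaining residual slowly shrinks the hidden block, and the last signal takes its place.

*Proof of Theorem 4.1.* Parts (a) and (b) are contained in Lemmas 4.2 and 4.3. Part (c) follows by applying Lemma 3.1 at time $T_\alpha$.

For (d), the flow stays in the ball $\|U\|_F^2\le r+3/b$ until $T_\alpha$. On a slightly larger ball, $\nabla f$ is bounded and Lipschitz with constants depending only on $\mathcal A$. By the error bound for Euler's method, iteration $\lfloor t/\mu\rfloor$ of GD is within $O(\mu e^{C't})$ of $U_\alpha(t)$ for $t\le T_\alpha$, as long as this quantity is small. Here $C'=C'(\mathcal A)$. The error tends to zero when $\mu\le\alpha^C$ with $C=2^{r+1}C'+1$. Lemma 3.1 again finishes the proof. ∎

*Proof of Corollary 4.1.* By (a) and (c), each property in item 1 is equivalent to the truth of $\Phi$. For item 2, both candidates are rational solutions computable in polynomial time, and $\Phi$ is true exactly when $R(\mathcal A,y,Z^*)<R(\mathcal A,y,Z^\dagger)$. ∎

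## 5 Proof of Lemma 4.3

Throughout, $\alpha$ is sufficiently small. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$ may depend on $\mathcal A$ and $\bar U$, but not on $\alpha$ or $t$. Write $Z=Z_\alpha(t)$ and

$$
K=\mathcal K(Z),\quad\tau=\operatorname{tr}K,\quad\rho_j=\sigma_j-Z_{jj}-\langle C_j,K\rangle,\quad H=\sum_{j=1}^r\rho_jC_j-\mathcal B^*\mathcal B(K).
$$

From (3),

$$
M(Z)=-(Z-\Pi Z)+\big(\operatorname{diag}(\rho_1,\dots,\rho_r)\oplus H^{\oplus N}\big).\tag{5}
$$

### 5.1 Reduction to a small system

If $\bar U=I$, then $Z$ stays in $\mathcal S$. The next lemma shows that a general initialization adds only errors whose time integral is bounded independently of $\alpha$.

**Lemma 5.1.** *There are functions $D_j>0$ and $\zeta\ge0$ with $\int_0^\infty\zeta\le\chi^2d$ such that, with $\epsilon_j=D_j-Z_{jj}$,*

$$
\dot D_j=2D_j(\sigma_j-D_j-\langle C_j,K\rangle),\qquad D_j(0)=\alpha^2,\tag{6}
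$$
$$
0\le\epsilon_j\le\min\big\{\zeta,\ \chi D_je^{-2\int_0^tD_j}\big\},\qquad Z_{ij}^2\le\epsilon_i\epsilon_j\ \ (i<j\le r),\qquad\|Z-\Pi Z\|_F\le\zeta,\tag{7}
$$
$$
\dot K=HK+KH-\Theta,\qquad0\preceq\Theta\preceq\zeta K.\tag{8}
$$

*Proof.* By (5), $M(Z)=S-Z$ for a symmetric $S(t)\in\mathcal S$. Its signal entries are $S_{jj}=\sigma_j-\langle C_j,K\rangle$ and its hidden block is $H+K/N$. Thus $\dot Z=SZ+ZS-2Z^2$. Define

$$
\dot W=SW,\quad W(0)=I,\qquad\Gamma=I+2\alpha^2\int_0^tW^\top W,\qquad\Xi=(\bar U\bar U^\top)^{-1}-I.
$$

Then $W,\Gamma\in\mathcal S$ and $0\preceq\Xi\preceq(\chi-1)I$. Differentiation and uniqueness of solutions give $Z=\alpha^2W(\Gamma+\Xi)^{-1}W^\top$.

The matrix $\tilde Z=\alpha^2W\Gamma^{-1}W^\top\in\mathcal S$ solves the same equation, with the same $S(t)$, from $\alpha^2I$. Put $D_j=\tilde Z_{jj}$, which gives (6). Let $E=\tilde Z-Z$. We have $\Gamma\preceq\Gamma+\Xi\preceq\chi\Gamma$ and $\Gamma^{-1}-(\Gamma+\Xi)^{-1}\preceq\Gamma^{-1}\Xi\Gamma^{-1}$. Therefore

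$$
0\preceq E\preceq\chi Z,\qquad E\preceq\chi\alpha^2W\Gamma^{-2}W^\top.
$$

The second bound gives $\operatorname{tr}E\le-\frac\chi2\frac{d}{dt}\operatorname{tr}\Gamma^{-1}$. So $\zeta=2\chi\operatorname{tr}E$ has integral at most $\chi^2d$. It also gives $\epsilon_j=E_{jj}\le\chi D_j/\Gamma_{jj}$, where $\dot\Gamma_{jj}=2D_j\Gamma_{jj}$. The rest of (7) holds because $Z_{ij}=-E_{ij}$ for $i<j\le r$ and $\|Z-\Pi Z\|_F\le\|E\|_F$.

Applying $\mathcal K$ to the equation for $Z$ gives (8) with $\Theta=2\mathcal K(Z^2)-2\mathcal K(Z)^2/N$. Expanding shows that this expression is unchanged when a symmetric element of $\mathcal S$ is subtracted from $Z$. Subtracting $\Pi Z$ gives $\Theta=2\mathcal K((Z-\Pi Z)^2)\succeq0$. Subtracting $\tilde Z$ gives $\Theta\preceq2\mathcal K(E^2)\preceq\zeta K$, since $E^2\preceq\chi\operatorname{tr}(E)Z$. ∎

Let $\dot\Psi=H\Psi$ with $\Psi(0)=I$. By (8), the matrix $X=\Psi^{-1}K\Psi^{-\top}$ satisfies $-\zeta X\preceq\dot X\preceq0$. Hence, in the PSD order,

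$$
K\asymp\alpha^2\Psi\Psi^\top.\tag{9}
$$

### 5.2 The amplification phase

Put

$$
L=\log\tfrac1\alpha,\qquad t_j=\ell_jL,\qquad t'=\tfrac34t_r,\qquad t_\pm=t_r\pm c_0L.
$$

Let $a(t)$ be the continuous increasing function with $a(0)=\alpha$ and $\dot a=\Lambda_ja$ on $(t_{j-1},t_j)$. Then $a(t_r)=\alpha^{-\nu}$. Since $\Lambda_r=b\sigma_r$,

$$
a(t_{r-1})=\alpha^{b/2-\nu},\qquad a(t')=\alpha^{b/4-\nu},\qquad a(t_-)=\alpha^{b\sigma_rc_0-\nu}.\tag{10}
$$

By (4), all three exponents are positive and $\nu\le b/50$. Without the term $\langle C_j,K\rangle$, equation (6) has the solution

$$
D_j^0(t)=\frac{\sigma_j}{1+(\sigma_j-\alpha^2)e^{-2\sigma_j(t-t_j)}}.
$$

**Lemma 5.2.** *On $[0,t_-]$ we have $\tau\asymp a^2$ and*
$$
D_j=D_j^0\big(1+O(L^2a^2)\big),\qquad e^{-2\int_0^tD_j}\asymp D_j^0e^{-2\sigma_j(t-t_j)},\qquad\epsilon_j=O\big(e^{-2\sigma_j|t-t_j|}\big).\tag{11}
$$
*Moreover, $\sum_{i\ne r}K_{ii}(t')=O(\alpha^{b-2\nu})$.*

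*Proof.* Work on the largest interval $[0,\bar t\,]\subseteq[0,t_-]$ on which $\tau\le La^2$.

*The signals.* We have $\frac{d}{dt}\log(D_j/D_j^0)=-2(D_j-D_j^0)-2\langle C_j,K\rangle$. The first term opposes the sign of the logarithm, and $|\langle C_j,K\rangle|\le\tau$. So $|\log(D_j/D_j^0)|\le2\int_0^t\tau=O(L^2a^2)$, which is the first estimate in (11). The second follows because $e^{-2\int_0^tD_j^0}=D_j^0e^{-2\sigma_j(t-t_j)}$ and $\int_0^t|D_j-D_j^0|=o(1)$. The third then follows from (7).

*Upper bound on $\tau$.* Put $\rho_j^0=\sigma_j-D_j^0+\epsilon_j\ge0$ and $H^0=\sum_j\rho_j^0C_j$. Then

$$
\rho_j^0=\sigma_j\mathbf 1_{t<t_j}+O\big(e^{-2\sigma_j|t-t_j|}\big),\qquad\int_0^t\|H-H^0\|=O(L^3a(t)^2).\tag{12}
$$

So $H$ and $H^0$ are both within $O(1)$, in integral norm, of the function equal to $H_j$ on $(t_{j-1},t_j)$. The propagator of a symmetric generator has norm at most $\exp\int\lambda_{\max}$. Hence both propagators from time $s$ to time $t$ have norm $O(a(t)/a(s))$. By (9), $\tau=O(a^2)$, and therefore $\bar t=t_-$.

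Let $\dot\Psi^0=H^0\Psi^0$ with $\Psi^0(0)=I$. Duhamel's formula and (12) give

$$
\alpha\|\Psi-\Psi^0\|=O(L^3a^3).\tag{13}
$$

*Lower bound on $\tau$.* On $[t_{j-1},t_j]$ we have $H^0\ge\omega(t)H_j\ge0$ entrywise, where $\omega=\min_{i\ge j}(1-D_i^0/\sigma_i)$ satisfies $\int(1-\omega)=O(1)$. By its series expansion, the propagator of an entrywise nonnegative generator is nonnegative and entrywise monotone in the generator. So the propagator of $H^0$ from $t_{j-1}$ to $t\le t_j$ dominates $\exp\big(H_j\int_{t_{j-1}}^t\omega\big)$.

The matrix $H_j$ is the direct sum of a zero block, an irreducible nonnegative block on coordinates $j,\dots,r$, and $b\sigma_rI$. The middle block has the diagonal entry $b\sigma_r$, so its top eigenvalue is $\Lambda_j$. By the Perron–Frobenius theorem, the corresponding eigenvector is positive at coordinate $r$. Thus $(e^{sH_j})_{rr}=\Omega(e^{s\Lambda_j})$ for $s\ge0$. Multiplying over the stages gives $\alpha\Psi^0_{rr}=\Omega(a)$. By (13) and (9), $\tau\ge K_{rr}=\Omega(a^2)$.

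*The other coordinates.* For $i>r$, row $i$ of $\alpha\Psi^0$ has norm $\alpha\exp(b\int\rho_r^0)=O(\alpha^{1-b})$. For $i<r$, the derivative of row $i$ involves only $\rho^0_1,\dots,\rho^0_{r-1}$. After time $t_{r-1}$, that derivative is $O(e^{-2\sigma_{r-1}(t-t_{r-1})}a(t))$ by (12). Since $a$ then grows at rate $b\sigma_r<2\sigma_{r-1}$, the row stays $O(a(t_{r-1}))$. With (10) and (13), every row $i\ne r$ of $\alpha\Psi(t')$ is $O(\alpha^{b/2-\nu})$. Now apply (9). ∎

Let $j<r$. At time $\frac32t_j\le t'$, Lemma 5.2 shows that $\tau$ and all $\epsilon_i$ tend to $0$, and that $D_i\to\sigma_i\mathbf 1_{i\le j}$. Together with (7) and $Z\succeq0$, this proves Theorem 4.1(b).

### 5.3 The simulation phase

For $t\ge t'$, put $s(t)=\int_{t'}^t\tau$, and write $u=u(s(t))$ for the solution of (2). We show that $K$ stays close to $\tau uu^\top$. Let

$$
\pi=I-uu^\top,\qquad x=\sqrt{\operatorname{tr}(\pi K)},\qquad\Delta=x+\sum_{j<r}|D_j-\sigma_j|+\sqrt\alpha .
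$$

Since $K\succeq0$, we have $\|\pi K\pi\|_F\le x^2$ and $\|\pi Ku\|^2\le x^2(\tau-x^2)$. Also $\sum_{j<r}K_{jj}\le x^2$, because $e_j\perp u$ for $j<r$. It follows that

$$
\|K-\tau uu^\top\|_F\le x\sqrt{2\tau},\qquad|\langle C_j,K\rangle|\le x\sqrt\tau\ \ (j<r),\qquad\tau-x^2\le\operatorname{tr}(PK)\le\tau.\tag{14}
$$

**Lemma 5.3.** *On the window $\mathcal I=[t_-,t_+]$ we have $\Delta\le\alpha^{0.19b}$ and $\alpha^{0.03b}\le\tau\le3/b$. Also $\epsilon_j=O(\alpha)$ for $j<r$.*

*Proof.* We have $u=e_r$ at time $t'$, and $\sigma_j(t'-t_j)\ge L/2$ for $j<r$. Lemma 5.2 therefore gives $\Delta(t')=O(L^2\alpha^{b/2-2\nu})$, and $e^{-2\int_0^{t'}D_j}=O(\alpha)$ for $j<r$.

Consider the times after $t'$ up to which $\Delta\le\frac12$. For $j<r$ we then have $D_j\le1$, so $\epsilon_j=O(\alpha)$ by (7). Hence

$$
\varrho:=\sum_{j<r}|\rho_j|\le(1+r\sqrt\tau)\Delta,\qquad\|H\|\le\varrho+b|\rho_r|+\tau .
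$$

By (8), $\Theta\succeq0$ and $\dot u\perp u$,

$$
x\dot x\le\operatorname{tr}(H\pi K\pi)+\langle\pi Hu-\dot u,\ \pi Ku\rangle .
$$

Here $\dot u=-\pi\,\mathcal B^*\mathcal B(\tau uu^\top)u$ and $\pi C_ru=0$. So (14) gives $\|\pi Hu-\dot u\|\le\varrho+x\sqrt{2\tau}$. Using $0<x\le\sqrt\tau$, we obtain

$$
\dot x\le(b|\rho_r|+3\tau)x+2\sqrt\tau\,\varrho .
$$

By (6) and (14), $\frac{d}{dt}|D_j-\sigma_j|\le2x\sqrt\tau$ almost everywhere for $j<r$. Adding these bounds,

$$
\dot\Delta\le\big(b|\rho_r|+3r(\tau+\sqrt\tau)\big)\Delta.\tag{15}
$$

On $[t',t_-]$, Lemma 5.2 bounds $\tau$ by a positive power of $\alpha$ and gives $0\le\rho_r\le\sigma_r$. So on this interval $\Delta\le2\alpha^{-b/4}\Delta(t')\le\alpha^{b/5}$.

The loss never exceeds its initial value, which is below $\frac14$. Thus $\sum_j\rho_j^2\le1$. This gives $b\operatorname{tr}(PK)\le2$ and $\tau\le3/b$. Both $\|H\|$ and the coefficient in (15) are then at most $20r/b$. By the choice of $c_0$, we have $(20r/b)\,|\mathcal I|=bL/100$. Hence $\Delta\le\alpha^{0.19b}$ on $\mathcal I$, and the condition $\Delta\le\frac12$ never fails.

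Finally, $\frac{d}{dt}\log\tau\ge-2\|H\|-\zeta$ by (8). So $\tau=\Omega(a(t_-)^2\alpha^{b/50})$ on $\mathcal I$, which exceeds $\alpha^{0.03b}$. ∎

### 5.4 The selection phase

Write $D=D_r$. Since $\langle C_r,K\rangle\ge0$, equation (6) gives $D\le\sigma_r$. With the two previous lemmas, this shows $\operatorname{tr}Z\le r+3/b$ on $[0,t_+]$.

Put $g=\sigma_r-D-b\tau$. On $\mathcal I$, equations (6), (8) and (14) give $\rho_r=g+\epsilon_r+O(\Delta)$ and

$$
\frac{d}{dt}\log D=2g+O(\Delta),\qquad\dot\tau=2b\rho_r\tau-8\tau^2F(u)-\operatorname{tr}\Theta+O(\Delta).\tag{16}
$$

The functions $\epsilon_r$, $\operatorname{tr}\Theta/\tau$ and $\Delta/\tau$ have integral $O(1)$ over $\mathcal I$. By (10) and Lemma 5.2, $D(t_-)\asymp\alpha^{2\sigma_rc_0}$ and $\tau(t_-)\asymp\alpha^{2b\sigma_rc_0-2\nu}$. Integrating (16), the terms in $g$ cancel and we get

$$
\log\frac{\tau}{D^b}=2\nu L-8\int_{t_-}^t\tau F(u)+O(1)\qquad(t\in\mathcal I).\tag{17}
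$$

Integrating only the first equation and using $D\le\sigma_r$ gives $\int_{\mathcal I}g\le\sigma_rc_0L+O(1)$. Equivalently,

$$
\int_{\mathcal I}(D+b\tau)\ge\sigma_rc_0L-O(1).\tag{18}
$$

We choose $T_\alpha$ by averaging. The integral $\int_0^\infty(\|\dot U\|_F^2+\zeta)$ is $O(1)$. So every subset of $\mathcal I$ of measure $\Omega(L)$ contains a *quiet time*, at which $\|\dot U\|_F^2+\zeta=O(1/L)$. At quiet times, $\dot Z$, $Z-\Pi Z$, $\epsilon_r$ and $\Theta$ tend to $0$ as $\alpha\to0$. Also $Z_{jj}\to\sigma_j$ for $j<r$, by Lemma 5.3. Equation (5) gives $\dot Z_{rr}=2\rho_rZ_{rr}-2\sum_{i\ne r}Z_{ri}^2$. With (16), it follows that at quiet times

$$
gD\to0,\qquad bg\tau-4\tau^2F(u)\to0.\tag{19}
$$

**Case 1: $\Phi$ is true.** Here $F(u)\ge\eta$. Let $V(t)=\int_{t_-}^t\tau$. By (17), $\dot V=O(e^{2\nu L-8\eta V})$, so $e^{8\eta V}=O(Le^{2\nu L})$. With (4),

$$
V(t_+)\le\frac{\nu L}{4\eta}+O(\log L)\le\frac{\sigma_rc_0L}{4}.
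$$

Now (18) gives $\int_{\mathcal I}D\ge\sigma_rc_0L/2$. Since $D\le\sigma_r$ and $|\mathcal I|=2c_0L$, the set where $D\ge\sigma_r/8$ has measure at least $c_0L/4$. Let $T_\alpha$ be a quiet time in this set. By (19), first $g\to0$ and then $\tau\to0$. Hence $D\to\sigma_r$ and $Z(T_\alpha)\to Z^*$.

**Case 2: $\Phi$ is false.** Here $F(u(s))\to0$ as $s\to\infty$, and this function of $s$ does not depend on $\alpha$. Since $s(t_+)=O(L)$,

$$
\int_{\mathcal I}\tau F(u)\,dt\le\int_0^{s(t_+)}F(u(s))\,ds=o(L).
$$

By (17) and $\nu>0$, we get $D\to0$ uniformly on $\mathcal I$. So (18) gives $\int_{\mathcal I}b\tau\ge\sigma_rc_0L/2$.

Times with $s(t)<\sqrt L$ contribute at most $\sqrt L$ to this integral. Times with $b\tau<\sigma_r/8$ contribute at most $\sigma_rc_0L/4$. Since $b\tau\le3$, the remaining times have measure $\Omega(L)$. Let $T_\alpha$ be a quiet time among them. Then $u\to w/\|w\|$ and $F(u)\to0$, so (19) gives $g\to0$. Thus $\tau\to\sigma_r/b=r$, and (14) gives $K\to r\,ww^\top/\|w\|^2$. Hence $Z(T_\alpha)\to Z^\dagger$.

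This completes the proof of Lemma 4.3. ∎

## 6 Conclusion

When the RIP constant is small relative to the conditioning of the ground truth, GD with small initialization learns incrementally and recovers it. We have shown that when the RIP constant is merely small, deciding recovery is PSPACE-hard for one fixed ground truth. Unless P = PSPACE, a tractable theory of this implicit bias must use more than RIP and low rank, for example conditioning or randomness of the measurements.

The result is a worst-case, asymptotic statement. The operator has about $d^2$ measurements, some with exponentially small weights, and our proof needs $\log(1/\alpha)$ to be at least exponential in the size of $\Phi$. Long training is inherent in such a result, since polynomially many steps in finite precision can simply be simulated. The ground truth has condition number $2^{\Theta(\delta^{-2})}$, and the step size shrinks with $\alpha$. We do not settle whether hardness persists for well-conditioned ground truths, for a step size independent of $\alpha$, or for $\hat r<d$.

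# Appendix

## A Proof of Lemma 4.1

We first evaluate $\Phi$ with an analog circuit. We then turn the circuit into a gradient flow that tolerates perturbations, and finally move this flow to the sphere. Apart from the objects named in Lemma 4.1, notation here is local. Let $\mathsf s=+1$ if $\Phi$ is true and $\mathsf s=-1$ otherwise.

### A.1 An analog circuit

An *analog circuit* is a list of signals $\xi_j:[0,\infty)\to[-1,1]$. Signal $j$ comes with a polynomial $p_j$ of degree at most two in the earlier signals. It is one of two kinds:

- a *gate*, with $\xi_j=p_j(\xi)$;
- a *filter* of rate $\lambda_j\in(0,1]$, with $\dot\xi_j=\lambda_j(p_j(\xi)-\xi_j)$ and $\xi_j(0)=0$.

The *rest point* $x^*$ is defined recursively by $x_j^*=p_j(x^*)$.

**Lemma A.1.** *From $\Phi$ one can compute in polynomial time an analog circuit and a number $\gamma\in(0,1]$ such that:*

1. *The coefficients of each $p_j$ are integers whose absolute values sum to at most an absolute constant. The rates and $\gamma$ are powers of $\frac14$.*
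2. *All $\xi_j(0)$ and $x_j^*$ lie in $\{0,\pm1\}$.*
3. *The last signal, multiplied by $\mathsf s$, is at least $0.98$ when $0.01\le\gamma t\le10$.*

*Proof.* **Thresholds.** For $c\in\{\frac14,\frac12,\frac34\}$, let $S_c(x)$ be the probability that a binomial variable with $10^6$ trials and success probability $x$ exceeds $10^6c$. This is a fixed integer polynomial that maps $[0,1]$ to itself and fixes $0$ and $1$. By Chebyshev's inequality,

$$
|S_c(x)-\mathbf 1_{x>c}|\le0.01\qquad\text{for }x\in[0,1]\text{ with }|x-c|\ge0.01 .
$$

It is computed by one gate for each power of $x$ and one linear gate.

**Clocks.** Let $B=2^{10}$ and $P_i=B^{2(k-i)}$ for $0\le i\le k$. Put $\gamma=1/P_0$ and $T=4^7P_0^2$. The first signal is the filter $\xi_1=1-e^{-t/T}$. The gates $h_0=\xi_1^2$ and $h_{l+1}=4h_l(1-h_l)$ satisfy $h_l=\sin^2(2^l\arcsin\xi_1)$.

For $0\le\theta\le\frac12$ we have $|\arcsin(1-e^{-\theta})-\theta|\le\theta^2$. So for $t\le10P_0$, the signal $h_l$ with $2^l=T/P_i$ is within $t^2/T<0.01$ of $\sin^2(t/P_i)$.

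For $1\le i\le k$, let $b_i(t)=1$ if $\sin^2(t/P_i)>\frac12$ and $b_i(t)=0$ otherwise. Call bit $i$ *clean* at time $t$ if $|\sin^2(t/P_i)-\frac12|\ge0.02$. At clean times up to $10P_0$, the signal $S_{1/2}(h_l)$ is within $0.01$ of $b_i(t)$.

**The formula.** Implement NAND by $(x,x')\mapsto S_{1/2}(1-xx')$. This preserves the accuracy $0.01$. We obtain a signal $v_k$ within $0.01$ of $\varphi(b_1(t),\dots,b_k(t))$ whenever all bits are clean and $t\le10P_0$.

**The quantifiers.** For $i=k,\dots,1$, let $a_i$ be a filter with input $v_i$ and rate $1/(BP_i)$. Put $v_{i-1}=S_{1/4}(a_i)$ if $Q_i=\exists$, and $v_{i-1}=S_{3/4}(a_i)$ if $Q_i=\forall$. The last signal is the gate $2v_0-1$. Item 1 is immediate. Item 2 holds because every operation before the last maps Boolean inputs to Boolean outputs.

Let $\Phi_i(b_1,\dots,b_i)\in\{0,1\}$ be the truth value of $\Phi$ with its first $i$ variables fixed, and let $W_i=P_i/100$. Item 3 is the case $i=0$ of the following claim.

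*Claim.* If $W_i\le t\le10P_0$ and bits $1,\dots,i$ are clean throughout $[t-W_i,t]$, then $v_i(t)$ is within $0.01$ of $\Phi_i(b_1(t),\dots,b_i(t))$.

The claim holds for $i=k$. Assume it for $i$, and let $t$ satisfy its hypothesis for $i-1$. Bits $1,\dots,i-1$ are then constant on $[t-W_{i-1},t]$; call their values $\mathbf b$.

For $c\in\{0,1\}$, let $G_c$ be the set of real $s$ such that bit $i$ is clean and equal to $c$ throughout $[s-W_i,s]$. This set has period $\pi P_i$, and it fills a fraction $(\arccos(0.04)-0.01)/\pi>0.48$ of each period.

The value $a_i(t)$ is the average of $v_i$, extended by zero to negative times, against the density $\lambda e^{-\lambda(t-s)}$ on $(-\infty,t]$, where $\lambda=1/(BP_i)$. This density varies by a factor $e^{\pi/B}$ over one period. It gives mass at most $e^{-10}$ to the times before $t-W_{i-1}+W_i$. So each of the two disjoint sets $G_c\cap[t-W_{i-1}+W_i,t]$ has mass at least $0.47$. On that set $v_i$ is within $0.01$ of $\Phi_i(\mathbf b,c)$, by induction. Since $v_i\in[0,1]$ everywhere,

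$$
\big|a_i(t)-\tfrac12\big(\Phi_i(\mathbf b,0)+\Phi_i(\mathbf b,1)\big)\big|\le0.07 .
$$

Thresholding at $\frac14$ or $\frac34$ gives the OR or the AND to within $0.01$. This proves the claim. ∎

### A.2 From the circuit to a gradient flow

**Lemma A.2.** *From $\Phi$ one can compute in polynomial time the following rational data: polynomials $q_1,\dots,q_n$ of degree at most two on $\mathbb R^n$, two common zeros $y^\pm$ with $\|y^\pm\|\le2$ and $\pm y_n^\pm\ge\frac12$, and a number $\eta_0>0$. They have the following property. Let $G=\frac12\sum_jq_j^2$, and let $h$ be a smooth vector field with $\|h\|\le\eta_0$ on the ball of radius $2$. Then the solution of*
$$
\dot y=-\nabla G(y)+h(y),\qquad y(0)=0,
$$
*stays in that ball. For all large $t$ it satisfies $\mathsf s\,y_n\ge\frac12$ and $\|\nabla G(y)\|\ge\eta_0\|y-y^{\mathsf s}\|$.*

*Proof.* Let $\xi_1,\dots,\xi_{n-1}$ be the circuit of Lemma A.1. Take an absolute constant $A\ge2$ such that $|x_j-p_j(x)|\le A$ and $\|\nabla p_j(x)\|_1\le A$ on $[-2,2]^{n-1}$. By induction, $|\dot\xi_j|\le A^j$. Put $\omega=A^{-n}/100$. Assign to every gate the rate $\lambda_j=\Lambda$, the least power of $4$ with $\Lambda\ge A^n/\omega$. Then every signal satisfies

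$$
|\dot\xi_j/\lambda_j-(p_j(\xi)-\xi_j)|\le\omega.\tag{20}
$$

Let $\lambda_*$ be the minimum of $\gamma$ and all the rates. Choose a power $\varepsilon$ of $\frac12$ that is small enough for the estimates below. Each of them only requires $\varepsilon$ to be below a fixed power of $\omega\lambda_*/(n\Lambda)$, so $\varepsilon$ has polynomially many bits. Put $\eta_0=\varepsilon^{2n+1}$ and

$$
x_j=\xi_j(0)+\varepsilon^{-j}y_j\quad(j<n),\qquad z=y_n+\varepsilon^{2n}x_{n-1},
$$
$$
q_j=\sqrt{\lambda_j}\,\varepsilon^j\big(x_j-p_j(x)\big)\quad(j<n),\qquad q_n=\sqrt\gamma\,(z^2-1).
$$

The zeros $y^\pm$ are given by $x=x^*$ and $z=\pm1$. They lie in the convex set $\mathcal R=\{\|x\|_\infty\le2,\ |y_n|\le\frac32\}$, which is contained in the ball of radius $2$. We argue up to the first time the solution reaches the boundary of $\mathcal R$, and find that it never does.

*The circuit is tracked.* For $i<n$,

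$$
\dot x_i=\lambda_i(p_i-x_i)+\sum_{i<j<n}\varepsilon^{2(j-i)}\lambda_j(x_j-p_j)\,\partial_ip_j-2\gamma\varepsilon^2z(z^2-1)\mathbf 1_{i=n-1}+\varepsilon^{-i}h_i .
$$

The terms after the first total at most $\varepsilon^2(n\Lambda A^2+13)\le\lambda_*\omega$. So $x$ satisfies (20) as well, and $x(0)=\xi(0)$. Subtracting the two equations gives

$$
\sup_t|x_j-\xi_j|\le A\max_{i<j}\sup_t|x_i-\xi_i|+2\omega .
$$

Hence $|x_j-\xi_j|\le2\omega A^j\le0.02$ at all times.

*The answer is stored.* Put $Y=\mathsf s\,y_n/\varepsilon^{2n}$ and $\theta=2\gamma t$. Then $Y(0)=0$ and

$$
\Big|\frac{dY}{d\theta}-(1-z^2)(Y+\mathsf s\,x_{n-1})\Big|\le0.01,\qquad z=\mathsf s\,\varepsilon^{2n}(Y+\mathsf s\,x_{n-1}),\qquad|x_{n-1}|\le1.02 .
$$

We follow $Y$ through four ranges.

- For $\theta\le0.02$ we have $|dY/d\theta|\le|Y|+1.03$, so $|Y|\le0.03$.
- For $0.02\le\theta\le20$ we have $\mathsf s\,x_{n-1}\ge0.96$. While $-0.03\le Y\le4$, this gives $dY/d\theta>0.9$. So $Y$ reaches $4$ before $\theta=5$.
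- At any time with $4\le Y\le\frac12\varepsilon^{-2n}$ we have $|z|\le0.51$ and $dY/d\theta>2$. So $\mathsf s\,y_n$ reaches $\frac12$ and never falls below it again.
- At $\mathsf s\,y_n=\frac32$ we would have $dY/d\theta<0$, so this value is never reached.

Thus the solution stays in $\mathcal R$, and eventually stays in $\mathcal R^{\mathsf s}=\mathcal R\cap\{\mathsf s\,y_n\ge\frac12\}$.

*The gradient bound.* On $\mathcal R^{\mathsf s}$, the Jacobian $J$ of $q$ with respect to $y$ has diagonal entries $\sqrt{\lambda_j}$ and $2\sqrt\gamma\,z$, where $2|z|\ge0.99$. Its other entries are at most $\varepsilon A\sqrt\Lambda$ in absolute value. So its smallest singular value is at least $\frac12\sqrt{\lambda_*}$. Since $q$ is quadratic, $q(y)=J\big(\frac{y+y^{\mathsf s}}2\big)(y-y^{\mathsf s})$, and the midpoint lies in $\mathcal R^{\mathsf s}$. Therefore

$$
\|\nabla G(y)\|=\|J(y)^\top q(y)\|\ge\tfrac14\lambda_*\|y-y^{\mathsf s}\|\ge\eta_0\|y-y^{\mathsf s}\|.\qquad∎
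$$

### A.3 Moving to the sphere

For a small rational $\omega\in(0,\frac12]$, unrelated to the one above, add the polynomial $q_{n+1}=\omega(y_n-y_n^-)$. It vanishes at $y^-$ but not at $y^+$. Put $\tilde G=G+\frac12q_{n+1}^2$.

Write vectors in $\mathbb R^{n+1}$ with $v_0\ne0$ as $v=v_0(1,\omega y)$. Each $v_0^2q_i(y)$ is a quadratic form in $v$. So there is a rational linear map $\mathcal B$ with

$$
\mathcal B(vv^\top)=c\,\big(v_0^2q_i(y)\big)_{i\le n+1},
$$

where the rational number $c\in(0,1]$ is chosen so that $\|\mathcal B(X)\|\le b\|X\|_F$. Then $F(v)=\frac12c^2v_0^4\tilde G(y)$, and $w=(1,\omega y^-)$ satisfies $\mathcal B(ww^\top)=0$.

The radial term in (2) does not change $y$. By the chain rule, the coordinate $y$ of $u(s)$ starts at $0$ and satisfies

$$
y'=\frac{c^2u_0^2}{2\omega^2}\big(-\nabla G(y)+h(y)\big),\qquad h(y)=\omega^2\Big[\big(4\tilde G-\langle y,\nabla\tilde G\rangle\big)y-(y_n-y_n^-)e_n\Big].
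$$

Note that $h(y^-)=0$. The bracket is a polynomial field of degree at most five, with coefficients at most exponential in the size of $\Phi$, uniformly in $\omega$. So we can choose $\omega$ with polynomially many bits such that, on the ball of radius $2$, the field $h$ has norm at most $\eta_0$ and Lipschitz constant at most $\eta_0/2$. On this ball $u_0^2=(1+\omega^2\|y\|^2)^{-1}\in[\frac12,1]$. The scalar factor is therefore a time change with bounded distortion, and Lemma A.2 applies.

If $\Phi$ is true, then eventually $y_n-y_n^-\ge1$, so $F(u)\ge\eta:=c^2\omega^2/16$. Since $F$ is nonincreasing along (2), this bound holds for all $s\ge0$.

If $\Phi$ is false, then eventually $\|-\nabla G(y)+h(y)\|\ge\frac12\eta_0\|y-y^-\|$. Every accumulation point of the gradient flow (2) is an equilibrium, so it has $y=y^-$. Hence $u(s)\to w/\|w\|$. This proves Lemma 4.1. ∎

## B Proof of Lemma 4.2

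**RIP.** Let $Z$ be symmetric with $\|Z\|_F=1$ and rank at most $2r+1\le3r$. Put $K=\mathcal K(Z)$. The map $\mathcal K$ preserves the PSD cone and does not increase the trace on it. Hence $\|K\|_F\le\|K\|_*\le\|Z\|_*\le\sqrt{3r}$.

Split $\mathcal A(Z)$ as the sum of $(Z-\Pi Z,(Z_{jj})_j,0)$ and $(0,(\langle C_j,K\rangle)_j,\mathcal B(K))$. The first vector has squared norm $1-\|K\|_F^2/N\in[1-3/r,1]$. Since $\sum_{j<r}\langle C_j,K\rangle^2\le2\beta^2\|K\|_F^2$, the second has norm at most

$$
(\sqrt2\,\beta+2b)\sqrt{3r}\le8/\sqrt r .
$$

So $1-3/r-8/\sqrt r\le\|\mathcal A(Z)\|\le1+8/\sqrt r$. For $r>400$, this gives $\big|\|\mathcal A(Z)\|^2-1\big|\le20/\sqrt r$.

**Solutions.** By (3), a PSD matrix $Z$ is a solution exactly when $Z=\Pi Z$, $\mathcal B(K)=0$ and $Z_{jj}=\sigma_j-\langle C_j,K\rangle$ for all $j\le r$. If $K=0$, then $Z=Z^*$. Otherwise $Z$ has rank at least $N>r$, and

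$$
\operatorname{tr}Z=\operatorname{tr}Z^*+\Big\langle I-\sum_jC_j,\ K\Big\rangle\ge\operatorname{tr}Z^*+(1-2\beta-b)\operatorname{tr}K>\operatorname{tr}Z^* .
$$

So $Z^*$ uniquely minimizes both the rank and the nuclear norm.

For $Z^\dagger$ we have $K=r\,ww^\top/\|w\|^2$. Thus $\mathcal B(K)=0$, $\langle C_j,K\rangle=0$ for $j<r$, and $\langle C_r,K\rangle=br=\sigma_r$. So $Z^\dagger$ is a solution. Moreover $\|Z^\dagger-Z^*\|_F^2=\sigma_r^2+N/r^2>1$, while $\|Z^*\|_F^2<\frac13$.

**GLRL.** Put $Z^{(0)}=0$. By (5), for $1\le j\le r$,

$$
M(Z^{(j-1)})=\operatorname{diag}(0,\dots,0,\sigma_j,\dots,\sigma_r)\oplus H_j^{\oplus N}.
$$

Since $\|H_j\|\le(2\beta+b)\sigma_j<\sigma_j$, the top eigenvalue is simple, and its eigenvector is the $j$-th signal direction. After a small column is added in this direction, gradient flow changes only $Z_{jj}$, which follows $\dot Z_{jj}=2Z_{jj}(\sigma_j-Z_{jj})$. It therefore converges to $Z^{(j)}$. After $r$ stages GLRL reaches $Z^*$, where $M=0$, and stops. ∎
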